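# Exact Termination of Relaxation Methods for Linear Programs, with Iteration Bounds Depending Only on the Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Bertsekas proved that their relaxation method for linear programs terminates finitely when complementary slackness is relaxed by a tolerance $\varepsilon>0$. We show that the same primal and dual steps, with suitably chosen directions, reach an exact optimum with no tolerance. The data may be any real numbers, provided the problem is feasible and its bounds are finite.

With $m$ variables and $n$ equations, $O((m+n)\,n\log(n+1))$ iterations suffice when each dual step ends at the next breakpoint, and the run can be computed in strongly polynomial time. With exact line minimization we obtain a quasi-polynomial bound in general, and a polynomial bound, independent of costs and bounds, for integer matrices of polynomial encoding length. Our rules for choosing directions solve auxiliary linear programs. One of them, for breakpoint steps, uses only the costs of columns that have already been balanced.

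**Key words.** Relaxation method, elementary vectors, Tucker tableaus, strongly polynomial bounds, circuit diameter.

## 1. Introduction

Let $E$ be a real $n\times m$ matrix and let $a,l,c\in\mathbb R^m$. We study

$$\text{minimize } a^Tx\quad\text{subject to}\quad Ex=0,\quad l\le x\le c, \tag{LP}$$

which is assumed feasible throughout. A *price vector* $p\in\mathbb R^n$ has *tension* $t=E^Tp$. The dual problem is to minimize

$$q(p)=g(t)=\sum_{j=1}^m g_j(t_j),\qquad g_j(t_j)=\max\{(t_j-a_j)l_j,\ (t_j-a_j)c_j\}.$$

Column $j$ is *balanced* if $t_j=a_j$. A pair $(x,p)$ satisfies *complementary slackness* (CS) if

$$l\le x\le c,\qquad x_j=l_j\ \text{ when } t_j<a_j,\qquad x_j=c_j\ \text{ when } t_j>a_j.$$

Equivalently, each $x_j$ is a subgradient of $g_j$ at $t_j$. The *deficit* of $x$ is $d=Ex$. The pair is primal and dual optimal exactly when (CS) holds and $d=0$.

The relaxation method of Tseng and Bertsekas [1] maintains (CS). Each iteration either lowers $q$ along a row of a Tucker tableau or lowers the deficit along a column. Two dual stepsizes appear in [1]. *Line minimization* is used in the formal statement of the method. The *breakpoint* stepsize, their formula (20), is used in an $\varepsilon$-form for the multi-coordinate steps of their code for general linear programs.

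The main theorem of [1] (Proposition 5) gives finite termination after (CS) is relaxed by $\varepsilon>0$. The duality gap of the output is at most $\varepsilon\sum_j(c_j-l_j)$. The proof bounds the number of dual steps in terms of $\varepsilon$ and the data, and gives no explicit bound on the number of primal steps. With $\varepsilon=0$ and unrestricted choices the method can fail to converge to an optimum [1, Section 5].

We remove the tolerance and bound both kinds of steps. For a positive integer $\rho$, write

$$\theta(\rho)=\lceil\rho\ln(\rho+1)\rceil .$$

**Theorem.** *Let (LP) be feasible, and start from any pair satisfying (CS). The directions can be chosen so that the relaxation algorithm with $\varepsilon=0$ terminates at an optimal pair after at most $(m+2n)\,\theta(n+1)$ primal rectification steps and at most the following number of dual descent steps.*

*(a) With the breakpoint stepsize: $m\,\theta(n)$.*

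*(b) With the breakpoint stepsize, and a direction rule that uses $a_j$ only after column $j$ has been balanced: $(k+1)(k\,\theta(n)+1)$. Here $k\le m$ is the number of columns that are ever balanced.*

*(c) With line minimization: $2^h\binom{n+h-1}{h}\le 2m\,n^h$, where $h=\lceil\log_2(m+1)\rceil$.*

*(d) With line minimization, if $E$ is integral and its minors are at most $\Delta\ge1$ in absolute value: $8m^2n\lceil\log_2(21m^2\Delta^4)\rceil$. The vectors $a,l,c$ may be arbitrary real vectors.*

*The runs in (a) and (b) can be computed in strongly polynomial time.*

For fixed $n$, the total in (a) is linear in $m$, and no rule can do better (Section 4).

**Earlier work.** Rockafellar [2] gave finitely terminating methods for piecewise linear monotropic programs. The relaxation method and its relatives were extended in [3], [4], [5], always with a positive tolerance. We know of no earlier exact version of the relaxation method with a polynomial or quasi-polynomial iteration bound in $m$ and $n$ alone.

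The closest results concern *circuit walks*, which take maximal steps along elementary vectors inside a polyhedron [6], [7]. Dadush, Koh, Natura and Végh [8] obtained bounds that depend on the circuit imbalance of the matrix. Dadush, Kober and Koh [9] obtained bounds in terms of straight line complexity. Natura [10] gave the first strongly polynomial bound, $O((f-D)^2\log(f-D))$ for a $D$-dimensional polyhedron with $f$ inequalities.

Section 3 builds on two ideas from this work: keeping coordinates trapped near their optimal values [8], [10], and extrapolating beyond the optimum to force progress [10]. We merge Natura's two kinds of steps into a single step toward a reflected point, and we measure progress on one coordinate. This lets the argument handle dual iterates that cross breakpoints, and primal steps that must each reduce a deficit and increase none. It also replaces a factor $m$ by $n$ on both sides. For polyhedra it recovers Natura's bound and improves it when $f/D$ is large (Proposition 3).

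Part (c) adapts the halving argument of Kalai and Kleitman [11], [12]. Part (d) uses a counting argument of the kind due to Goemans [13].

**Limitations.** We do not prove a bound polynomial in $m$ and $n$ alone for line minimization. Nor do we give a faster way to solve linear programs. Like the walks of [10], the rule in (a) first computes an optimum. The rule in (b) solves restricted problems instead. Our running time claims rest on the recent strongly polynomial algorithms for linear programming [14], but our iteration bounds do not.

Section 2 describes the iteration, and Section 3 proves a general result on walks. Sections 4 and 5 treat the two stepsizes. Section 6 discusses computational cost.

## 2. Elementary Vectors and the Relaxation Iteration

A nonzero vector of a subspace $L\subseteq\mathbb R^J$ is *elementary* if its support is minimal. A vector $\xi$ *conforms* to $\delta$ if $\xi_j\delta_j>0$ whenever $\xi_j\ne0$.

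We use the conformal decomposition theorem ([2]; [8, Lemma 2.3]): *every nonzero $\delta\in L$ is a sum of at most $\dim L$ elementary vectors of $L$ that conform to $\delta$.*

**Proposition 1.** *Let $\delta\in L$ and $s\in I\subseteq J$, with $\delta_s\neq0$. Let $\rho\ge\min\{\dim L,|I|\}$. Then some elementary vector $\xi$ of $L$ conforms to $\delta$ and satisfies*

$$|\xi_s|\ge|\delta_s|/\rho,\qquad |\xi_j|\le|\delta_j|\quad\text{for all } j\in I.$$

**Proof.** Decompose $\delta$ conformally and restrict the terms to the coordinates in $I$. By Carathéodory's theorem, $\delta_I$ is a positive combination of at most $\min\{\dim L,|I|\}$ of these restrictions. Scale the corresponding elementary vectors by their coefficients, and choose the one whose entry $s$ has the largest magnitude. Both inequalities follow because no cancellation occurs. Q.E.D.

Given a pair satisfying (CS) with $d\ne0$, a relaxation iteration takes one of two steps.

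**Dual descent step.** Choose an elementary vector $v$ of $\operatorname{range}(E^T)$ with $g'(t;v)<0$. Let $u$ have minimal support subject to $E^Tu=v$. Replace $p$ by $p+\lambda u$, and adjust $x$ to restore (CS). The stepsize is one of the following.

- *Breakpoint:* the least $\lambda>0$ at which a column with $v_j\ne0$ is balanced.
- *Line minimization:* the least minimizer of $g(t+\lambda v)$ over $\lambda>0$, as in the line search of [1].

Both exist because $g$ is piecewise linear and bounded below. Both strictly lower $g$, and both end with a balanced column $j$ for which $v_j\ne0$. We say that the step *lands on* every such $j$.

**Primal rectification step.** Choose an elementary vector $(w,z)$ of $\{(w,z):w=Ez\}$ such that

- $w\neq0$, and $w$ conforms to $-d$;
- $z_j=0$ unless $j$ is balanced;
- $l\le x+\mu z\le c$ for small $\mu>0$.

Replace $x$ by $x+\mu z$, with $\mu$ as large as possible subject to the bounds and to no deficit changing sign.

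These are steps of the method in [1]. In the dual step, $(u,v)$ is elementary in $\{(u,E^Tu)\}$. Indeed, if $(u',v')$ in this space has support within that of $(u,v)$, then $v'=\gamma v$ for some $\gamma$. If $u'-\gamma u$ were nonzero, it could be used to shrink the support of $u$.

Moreover, (CS) gives $d^Tu=x^Tv\le g'(t;v)<0$, so some row $s$ has $d_su_s<0$. Hence $(u,v)$ comes from a tableau row with lever index $s$. In the primal step, $(w,z)$ comes from a compatible tableau column using any $s$ with $w_s\ne0$ [1, Sections 2 and 3].

Any two tableaus of $[-I\ \ E]$ are at most $n$ pivots apart. What we change is the choice of tableau, which in [1] is left to the Painted Index algorithm.

## 3. Walks Toward a Reflected Point

In this section the desired solution is translated to the origin of a subspace $L\subseteq\mathbb R^J$.

Fix a finite set of *stops* $(j,b)$, each representing the hyperplane $y_j=b$. A *step* from $y$ along $\xi$ moves to $y+\lambda\xi$, where $\lambda>0$ is least such that $y_j+\lambda\xi_j=b$ for some stop with $\xi_j\ne0$.

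A stop is *reached* if the walk lies on it now or has done so before. It is *pending* if $y_j\ne0$ and $0\le b/y_j<1$.

Let $J_0$ be the set of coordinates that have a stop but do not have the stop $(j,0)$. Fix a positive integer

$$\rho\ge\min\{\dim L,\ |J_0|+1\}.$$

We will maintain, for every reached stop $(j,b)$,

$$y_j=0\ \text{ if } b=0,\qquad -\rho\le y_j/b\le1\ \text{ if } b\ne0. \tag{1}$$

This holds at the starting point. It implies that no reached stop is pending.

**Phase with pending stop $(s,b_s)$**

*Step 1.* Let $y^0$ be the current point, and set $\bar y=-y^0/\rho$.

*Step 2.* Apply Proposition 1 to $\delta=\bar y-y$ and $I=J_0\cup\{s\}$. Take a step along the resulting $\xi$.

*Step 3.* If a stop has just been reached for the first time, end the phase. Otherwise return to Step 2.

The point $\bar y$ lies on the permitted side of all reached stops, but beyond the pending stop. The walk therefore cannot come close to $\bar y$ without reaching a new stop.

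**Proposition 2.** *If (1) holds at the start of a phase, it holds throughout, and the phase has at most $\theta(\rho)$ steps. Each direction $\xi$ satisfies:*

*(i) $\xi_j=0$ if $(j,0)$ is a reached stop;*

*(ii) $\xi_jy_j\le0$ if $j$ has a pending stop, with strict inequality for $j=s$;*

*(iii) $\xi_j/b\le0$ if $(j,b)$ is a stop and $y_j=b\ne0$.*

**Proof.** Consider one step, and assume that (1) has held so far. The reached stops are the same as at $y^0$. No step crosses an unreached stop, so the pending stops are also the same as at $y^0$.

If $(j,0)$ is reached, then $y_j=y_j^0=0$, so $\delta_j=0$. This gives (i). If $j$ has a pending stop, then $y_j$ and $y_j^0$ have the same sign, and $\delta_j=-y_j-y^0_j/\rho$ has the opposite sign. This gives (ii).

The distance from $y_s$ to $b_s$ is less than $|\delta_s|\le\rho|\xi_s|$. Hence the step exists, and

$$\lambda<\rho. \tag{2}$$

Now let $(j,b)$ be a reached stop with $b\ne0$. If $j\notin J_0$, then by (i) and (ii), $y_j$ stays fixed or moves toward zero without passing it. So (1) is preserved, (iii) holds, and this stop does not end the step.

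If $j\in J_0$, put $\eta=y_j/b$ and $\bar\eta=\bar y_j/b$. Applying (1) at $y^0$ gives

$$-1/\rho\le\bar\eta\le1 .$$

By Proposition 1, $\xi_j/b$ lies between $0$ and $\bar\eta-\eta$. Taking $\eta=1$ gives (iii). There are two ways in which $y_j$ can move.

- If $\xi_j/b>0$, then $\eta<1$ and $\eta+\xi_j/b\le1$. The step cannot pass this stop, and it can end there only if $\lambda\ge1$.
- If $\xi_j/b<0$, then (2) gives
$$\eta+\lambda\xi_j/b\ \ge\ \eta+\rho(\bar\eta-\eta)\ =\ \rho\bar\eta-(\rho-1)\eta\ \ge\ -\rho .$$

Thus (1) is preserved for the old stops, and it holds trivially for newly reached ones.

We have also shown that a step which reaches no new stop has $\lambda\ge1$. Such a step multiplies $|\delta_s|$ by at most $1-1/\rho$. Initially $|\delta_s|=(1+1/\rho)|y_s^0|$, and $|\delta_s|>|y_s^0|/\rho$ as long as $(s,b_s)$ is pending. So if the first $i$ steps reach no new stop, then

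$$(\rho+1)(1-1/\rho)^i>1.$$

It follows that $i<\rho\ln(\rho+1)$, and hence $i+1\le\theta(\rho)$. Q.E.D.

Before returning to (LP) we record the consequence for polyhedra. A circuit walk in $\{\pi:A\pi\le\beta\}$ takes maximal feasible steps along directions $u$ for which $Au$ is elementary in $\operatorname{range}(A)$.

**Proposition 3.** *Let $\pi,\pi^*$ be vertices of a polyhedron given by $f$ inequalities in $\mathbb R^D$. There is a circuit walk from $\pi$ to $\pi^*$ with at most*

$$2(f-D)\,\theta(\min\{D,\ f-D+1\})$$

*steps. Every linear function minimized at $\pi^*$ is nonincreasing along it.*

**Proof.** Take $y=A(\pi-\pi^*)$ and the stops $(j,\beta_j-(A\pi^*)_j)$. Then $\dim L=D$ and $|J_0|\le f-D$. While $y\ne0$, some stop at zero is pending, because $\pi^*$ is a vertex. Run phases with such stops. By (i) and (iii) the steps are feasible, and they are maximal by definition.

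At most $f-D$ phases reach a new nonzero stop. The rows tight at both initial vertices have rank at least $D-(f-D)$. By (i), each phase that reaches a new stop at zero raises the rank of the rows tight at both $\pi^*$ and the current point. So there are at most $f-D$ of these phases too.

Finally, a linear function minimized at $\pi^*$ is a constant plus a nonnegative combination of the slacks of the rows tight at $\pi^*$. By (i) and (ii), these slacks never increase. Q.E.D.

## 4. The Relaxation Algorithm with Breakpoint Steps

Each of our algorithms takes dual descent steps until $p$ is optimal, and then primal rectification steps until $d=0$. The primal part is common to all four cases of the Theorem.

**Proposition 4.** *If $(x,p)$ satisfies (CS) and $p$ is optimal, then at most $(m+2n)\theta(n+1)$ primal rectification steps suffice to reach $d=0$.*

**Proof.** Since $p$ is optimal, the feasible vectors that agree with $x$ on the unbalanced columns form a nonempty polytope. Let $x^*$ be a vertex of it. At most $n$ entries of $x^*$ lie strictly between their bounds.

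Apply Section 3 with

$$L=\{(w,z):w=Ez,\ z_j=0\text{ for unbalanced }j\},\qquad y=(d,\ x-x^*).$$

Give each deficit coordinate a stop at zero. Give each balanced column $j$ stops at $l_j-x_j^*$ and $c_j-x_j^*$. Then $|J_0|\le n$, so we may take $\rho=n+1$.

While $d\neq0$, choose any $s$ with $d_s\ne0$ and run a phase with the stop $(s,0)$. Its directions $(w,z)$ are elementary in $\{w=Ez\}$, because $L$ is obtained from that space by setting coordinates to zero. By (i) and (ii), $w$ conforms to $-d$ and $w_s\ne0$. By (i) and (iii), $z$ is a feasible direction for the bounds. The step ends when a variable meets a bound or a deficit vanishes. So each step is a primal rectification step.

Each phase reaches a new stop. There are $n$ deficit stops and two stops for each column in $J_0$. Any other column moves only toward its stop at zero. Hence there are at most $n+m+|J_0|\le m+2n$ phases. Q.E.D.

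We state the dual part in a form that also covers restricted problems.

**Proposition 5.** *Let $K$ be a set of columns with $l_j=c_j$ for all $j\notin K$, and let the breakpoint stepsize take account only of columns in $K$. From any price vector, at most $|K|\,\theta(n)$ dual descent steps suffice to reach an optimal one.*

**Proof.** Let $(x^*,p^*)$ be an optimal pair, with tension $t^*$. Put $y=t-t^*$ and $b_j=a_j-t_j^*$, and define

$$h_j(\eta)=g_j(t_j^*+\eta)-g_j(t_j^*)-x_j^*\eta .$$

By (CS), $h_j$ is convex and nonnegative, and $h_j(0)=0$. Since $Ex^*=0$,

$$g(t)-g(t^*)=\sum_j h_j(y_j). \tag{3}$$

For $j\notin K$, $h_j$ is identically zero. For $j\in K$, it vanishes at $b_j$ and is linear on each side of $b_j$. If $b_j\ne0$, it vanishes on the whole half-line $\eta/b_j\le1$.

Apply Section 3 with $L=\operatorname{range}(E^T)$, $\rho=n$, and the stops $(j,b_j)$ for $j\in K$. If $p$ is not optimal, (3) gives an $s$ with $h_s(y_s)>0$. Its stop is pending, and we run a phase with it. The inequality $h_s(y_s)>0$ persists until the phase ends.

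Each direction $v$ of the phase is a descent direction. To see this, consider the terms of (3) with $j\in K$.

- If the stop of $j$ is pending, then by (ii), $y_j$ stays fixed or moves toward zero. So $h_j'(y_j;v_j)\le0$, with strict inequality for $j=s$.
- If $y_j=b_j$, then $h_j'(y_j;v_j)=0$ by (i) or (iii).
- Otherwise $b_j\neq0$ and $y_j/b_j<1$, so $h_j$ vanishes near $y_j$.

Thus $g'(t;v)<0$. The steps of the phase are breakpoint steps, and there are at most $|K|$ phases. Q.E.D.

Taking $K$ to be the set of all columns proves the iteration bound in (a).

For (b) we use restricted problems, in the spirit of the primal-dual method [15]. Let $K$ be the set of columns that have been balanced at some time during the run. The *restricted problem* is (LP) with each $x_j$, $j\notin K$, fixed at its current value and given zero cost. Its dual functional is

$$q_K(p)=\sum_{j\in K}g_j(t_j)+\sum_{j\notin K}x_jt_j .$$

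**Proposition 6.** *Directions computed from the restricted problems alone lead to an optimal price vector in at most $(k+1)(k\theta(n)+1)$ breakpoint steps, where $k$ is the final size of $K$.*

**Proof.** Divide the run into stages, each ending when $K$ grows. There are at most $k+1$ stages. A breakpoint step cannot carry a column across its breakpoint. So $q-q_K$ is constant along the steps of a stage, and also near each point from which such a step starts. At the start of each stage, solve the restricted problem.

If it is feasible, follow Proposition 5 for it. Each step is a descent step for $q$. It has the length prescribed there unless a column outside $K$ becomes balanced first, which ends the stage. After at most $|K|\theta(n)$ steps, either the stage has ended or $p$ minimizes $q_K$. In the latter case $p$ is a local, and hence global, minimizer of $q$.

If it is infeasible, Farkas' lemma gives $v\in\operatorname{range}(E^T)$ with

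$$\sum_{j\in K}\max\{l_jv_j,\ c_jv_j\}+\sum_{j\notin K}x_jv_j<0 .$$

The left side is additive over a conformal decomposition, so we may take $v$ elementary. It bounds the slope of $q_K$ along $v$ from above at every point. Take successive breakpoint steps along $v$. Since $q$ is bounded below, a column outside $K$ eventually becomes balanced. These steps land on each column of $K$ at most once, so the stage has at most $|K|+1$ steps. Q.E.D.

The target $x^*$ in Proposition 4 is found without using any costs. This completes the iteration bound in (b).

**Example.** Let $n=1$, $E=(1,\dots,1)$, $a=0$ and $0\le x_j\le1$. Start from $p=0$ and $x=(1,\dots,1)$. The price is already optimal, and the only feasible vector is $x=0$. An elementary vector $(w,z)$ with $w\ne0$ has just one nonzero $z_j$. So every rule needs $m$ iterations. Appending zero rows gives the same conclusion for each $n$.

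## 5. Finite Convergence with Line Minimization

Line minimization can pass through breakpoints, so (1) need not survive. We therefore argue differently.

For a set $F$ of columns, let

$$A(F)=\{t\in\operatorname{range}(E^T):t_j=a_j\text{ for all }j\in F\}.$$

Let $\phi(F)$ be the minimum of $g$ on $A(F)$, or $+\infty$ if $A(F)$ is empty.

If $t\in A(F)$ and $g(t)>\phi(F)$, then a dual descent step within $A(F)$ is available. To find it, decompose conformally the direction from $t$ to a minimizer on $A(F)$. Every term vanishes on $F$. The directional derivative of the separable function $g$ is additive over the terms, so one of them is a descent direction.

Put $N(r,h)=2^h\binom{r+h-1}{h}$ for $r\ge1$, and $N(0,h)=0$. For $r,h\ge1$,

$$N(r,h)=2N(r,h-1)+N(r-1,h). \tag{4}$$

**Proposition 7.** *Let $t\in A(F)$ with $\dim A(F)\le r$, and let $S$ be a set of fewer than $2^h$ columns. There is a sequence of at most $N(r,h)$ line minimization steps within $A(F)$ such that either its final point minimizes $g$ on $A(F)$, or its last step lands on a column outside $S$.*

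**Proof.** We use induction on $r+h$, and stop as soon as either outcome occurs. We may assume that $t$ is not a minimizer, so $r\ge1$. If $S$ is empty, one step suffices.

Otherwise, let $S_1$ consist of the $\lfloor|S|/2\rfloor$ columns $j\in S$ with the largest values of $\phi(F\cup\{j\})$. Apply the induction hypothesis to $F$ and $S_1$, using at most $N(r,h-1)$ steps. If we have not finished, the last step landed on some $i\in S\setminus S_1$.

That step changed $t_i$, so $\dim A(F\cup\{i\})\le r-1$. Apply the induction hypothesis to $F\cup\{i\}$ and $S$, using at most $N(r-1,h)$ steps. If we still have not finished, then

$$g(t)=\phi(F\cup\{i\})\le\phi(F\cup\{j\})\qquad\text{for all }j\in S_1\cup\{i\}.$$

Every further step strictly lowers $g$. Hence no further step within $A(F)$ can land on a column of $S_1\cup\{i\}$.

Finally, apply the induction hypothesis to $F$ and $S_2=S\setminus(S_1\cup\{i\})$, which has fewer than $2^{h-1}$ columns. A landing outside $S_2$ is now a landing outside $S$. The bound follows from (4). Q.E.D.

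Taking $F=\emptyset$, $r=n$ and $S=\{1,\dots,m\}$ proves (c).

For (d), write $G(t)=g(t)-g(t^*)$, where $t^*$ is optimal. Let $t^*-t=\sum_iv^i$ be a conformal decomposition with at most $n$ terms. Increments of a convex function in one direction are superadditive, so

$$\sum_i\,[g(t+v^i)-g(t)]\le-G(t).$$

Hence some dual descent step lowers $G$ by at least $G/n$. This is a standard estimate in augmentation methods [7], [16]. A step of greatest improvement, for example, has this property.

A *round* consists of the following steps, and is cut short if an optimum is reached.

1. Take $n$ steps, each lowering $G$ by at least the fraction $1/n$.
2. While $t$ does not minimize $g$ on $A(F)$, where $F$ is the current set of balanced columns, take a step within $A(F)$.

Each step of the second kind lowers $\dim A(F)$. So a round has at most $2n$ steps, and it at least halves $G$.

**Proposition 8.** *If $E$ is integral and its minors are at most $\Delta\ge1$ in absolute value, there are at most $4m^2\sigma$ rounds, where $\sigma=\lceil\log_2(21m^2\Delta^4)\rceil$.*

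**Proof.** Call $t$ a *vertex* if its balanced columns span the column space of $E$. Every finite $\phi(F)$ is attained at a vertex. Indeed, from a minimizer that is not a vertex we can move at constant cost, keeping the balanced columns balanced, until another column becomes balanced. In particular, each round ends at the cost of some vertex.

Let $\gamma\in\mathbb R^{2m^2}$ list the products $a_il_j$ and $a_ic_j$. At a vertex, choose a basis $B$ of balanced columns. Cramer's rule gives

$$t_j=\sum_{i\in B}\frac{Q_{ji}}{Q}\,a_i,$$

with integers $1\le Q\le\Delta$ and $|Q_{ji}|\le\Delta$. Hence $Qg(t)$ is an integer combination of the entries of $\gamma$, with coefficients at most $\Delta$ in absolute value. The same holds at an optimal vertex.

It follows that for the gap $G_i$ after round $i$ there is an integer vector $\omega^i$ with

$$\|\omega^i\|_\infty\le2\Delta^2,\qquad G_i\le\gamma^T\omega^i\le\Delta^2G_i .$$

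Put $M=21m^2\Delta^2$, taking $\Delta$ integral without loss, and put $T=4m^2$. Suppose that there are more than $T\sigma$ rounds. Then the rounds $\sigma,2\sigma,\dots,T\sigma$ end with positive gaps. Along these rounds, each value $\gamma^T\omega^i$ is at most $1/M$ times the preceding one, since $2^\sigma\ge M\Delta^2$.

Therefore the $M^T$ combinations of these values with coefficients in $\{0,\dots,M-1\}$ are distinct. So are the corresponding combinations of the vectors $\omega^i$. These are integer vectors with entries at most $2\Delta^2MT$ in absolute value, whence

$$M^{4m^2}\le(5\Delta^2MT)^{2m^2}=(20m^2\Delta^2M)^{2m^2}<M^{4m^2}.$$

This is a contradiction. Q.E.D.

Together with Proposition 4, this proves (d).

## 6. Computational Cost

It remains to prove the last assertion of the Theorem. We use the following result of Li, Tang and Fang [14, Theorem 1], which improves the first strongly polynomial algorithm, credited there to OpenAI.

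*A linear program with $M$ inequalities and $N$ variables can be solved deterministically in $O(NM^2+M^{50})$ operations. The output is an optimal primal-dual pair or a certificate of infeasibility or unboundedness. On rational input, all intermediate numbers have polynomial length.*

Rule (a) needs one such call for Proposition 5, and rule (b) needs at most $k+1$. One more call, followed by Gaussian elimination, gives the vertex in Proposition 4. The variables fixed in these problems are fixed at their bounds, so their data have polynomial length.

Each iteration then requires a conformal decomposition, a Carathéodory reduction and a ratio test. The first is computable in strongly polynomial time [10, Lemma 2.3], and the others are elementary linear algebra. The number of iterations is polynomial in $m$ and $n$.

The iterates also remain short when the data and the starting pair are rational. Restore (CS) by moving to a bound only those variables that require it. Up to scaling, the entries of each direction are minors of $[-I\ \ E]$. Once the direction and the blocking index are fixed, a step is an affine map such as

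$$t\ \mapsto\ t+\frac{a_j-t_j}{v_j}\,v.$$

Its coefficients have polynomial length and do not depend on the current iterate. A composition of polynomially many such maps has coefficients of polynomial length. This completes the proof of the Theorem.
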